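# Statistical Side Information at the Encoder, and the Exact Rate Loss of Tree-Structured Vector Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder knows the distribution of an $l$-dimensional source. The encoder receives $e^{El}$ bits about this distribution on demand, in response to what it has already sent. We determine the least extra rate with which such a system can match, for every source, the mean squared error of the best rate $R$ vector quantizer. For $0\le E<R$ and $l\to\infty$ it is

$$L(R,E)=\frac12\log\frac{1+e^{-2E}+\sqrt{(1+e^{-2E})^2-4e^{-2R}}}{2}.$$

Additional bits supplied in advance do not reduce this loss unless their exponent reaches $R$. The same function is the exact worst-case rate loss of tree-structured vector quantization with search cost of exponent $E$. In particular, trees of bounded fan-out approach the loss $\frac12\log(1+\sqrt{1-e^{-2R}})$, and no tree with subexponential search cost does better.

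**Index Terms:** vector quantization, statistical side information, tree-structured codes, search complexity, feedback, rate loss.

## 1 Introduction

Merhav and Ziv [1] asked how many bits of information about a source are needed in order to quantize it as well as the optimum quantizer of dimension $l$ and rate $R$ does. Their converse, together with a result of Linder, Lugosi, and Zeger [2], gives the answer $e^{Rl}$ in the exponential sense. (Logarithms are natural throughout, and rates are in nats.)

That converse concerns the codebook, so it describes what the *decoder* must know. In lossless coding the *encoder* needs essentially no statistics, since random binning works for all sources [3]. We ask how much the encoder must know in lossy coding, and how much rate is lost when it knows less.

The encoder can be informed in two ways. It may receive a description of the source *in advance*, as in [1]. It may also receive information *on demand*: it sends part of its message, is told something about the statistics that is relevant to that part, and continues. A tree-structured vector quantizer (TSVQ) [4] works in the second way, since its encoder reads only the test vectors along one path of a large tree. Our question therefore contains a basic question of quantizer design: how much is lost when a full search is replaced by a tree search?

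In Section 2 we answer both questions exactly. The *direct* theorem states that every source has a TSVQ of rate about $R+L(R,E)$, with $O(le^{El})$ distance computations, that matches the best rate $R$ quantizer. The *converse* theorem states that no smaller rate suffices for all sources. It holds for every representation of the statistics, every encoding rule, and any number of rounds of interaction.

Thus, when an extra rate $\lambda$ with $0\le\lambda\le L(R,0)$ is allowed, the encoder needs

$$\left(e^{2\lambda}-1+e^{-2(R+\lambda)}\right)^{-l/2} \tag{1}$$

bits on demand, in the exponential sense. The exponent found in [1] is the endpoint $\lambda=0$ of this curve. At the other endpoint, which lies below half a bit per sample, polynomially many bits suffice. Information given in advance exhibits a threshold instead: below $e^{Rl}$ bits it has no value in the worst case.

In Section 3 we show that both theorems remain true for marginals of stationary ergodic processes.

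We close with the related work. The half-bit bound is familiar. Ziv [5] and Zamir and Feder [6] showed that dithered quantization with entropy coding loses a bounded rate, and their bound approaches half a bit for good lattices. The same upper bound holds for Wyner–Ziv coding [7] and for successive refinement [8]. Harbuzova, Ordentlich, and Polyanskiy [9] bound the loss of a decoder that does not know the quadratic distortion measure, for a Gaussian source. Dasgupta and Freund [10] analyze random projection trees up to constant factors in the rate. To our knowledge, neither the exact loss nor its dependence on the search cost has been determined before.

Several ingredients of the proofs have precedents. Refinement along the best of several random directions is used in [11] and [12]. Compression by simulating a Gaussian channel along a diffusion appears in [13], and a version with finite random codebooks in [14]. The converse uses rectangles, as in asymmetric communication complexity [15], and the planted random instance used in lower bounds for nearest neighbor search [16], [17]. In those problems the planted point must be found, whereas a quantizer may return any nearby point. The exponent in Lemma 2 is the Gaussian trade-off between compression and recognition rates [18].

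## 2 Arbitrary Distributions of $l$-Vectors

Fix $B>0$. Let $\mathbb B=\{x\in\mathbb R^l:|x|^2\le Bl\}$, and let $\mathcal P_l(B)$ be the set of probability measures on $\mathbb B$. For $X\sim P$, the distortion of a map $Q$ is

$$\Delta(Q)=\frac1l\,\mathbb E|X-Q(X)|^2 .$$

Let $D_l(R)$ be its minimum over all maps with at most $M=\lfloor e^{Rl}\rfloor$ values.

A *branching rule* is a measurable function $\varphi$ that assigns a positive integer to a vector $x$ and a finite list of binary strings. It is fixed before the source is known, and its complexity is unrestricted. A *sequential quantizer* with rule $\varphi$ consists of the following, all of which may depend on $P$:

- an advance string $s_0$ of $N_0$ bits;
- a finite ordered rooted tree with a nonempty binary string at each internal node;
- a code word in $\mathbb R^l$ at each leaf.

The encoder starts at the root. Having read the strings $s_1,\dots,s_j$ on its path, it moves to child number $\varphi(x;s_0,s_1,\dots,s_j)$, or to the last child if there are fewer. The reproduction $Q(x)$ is the code word at the leaf reached. The *rate* is $l^{-1}$ times the logarithm of the number of leaves. The amount $N$ of *on-demand* side information is the largest total length of the strings on a path.

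Call $\lambda\ge0$ *sufficient* for $(R,E_0,E)$ if, for every $\epsilon>0$ and all large $l$, there is a branching rule under which every $P\in\mathcal P_l(B)$ has a sequential quantizer of rate at most $R+\lambda+\epsilon$ with

$$N_0\le e^{(E_0+\epsilon)l},\qquad N\le e^{(E+\epsilon)l},\qquad \Delta(Q)\le D_l(R)+\epsilon .$$

Let $\lambda^*(R,E_0,E)$ be the infimum of the sufficient values. If $\max\{E_0,E\}\ge R$, then $\lambda^*=0$, because a rounded optimum codebook can be handed to the encoder. For $0\le E<R$, let $L=L(R,E)$ be the unique positive solution of

$$e^{-2E}=e^{2L}-1+e^{-2(R+L)} . \tag{2}$$

This is the function displayed in the abstract.

In a TSVQ, every node other than the root carries a test vector. The encoder moves to the child with the nearest test vector, taking the first one in case of a tie. The test vector of the leaf is the reproduction. The *search cost* is the largest total number of children of the nodes on a path.

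Real test vectors do not make a TSVQ more powerful than a sequential quantizer. Let $\Gamma$ be the set of points of $\mathbb B$ whose coordinates are multiples of $1/l$, so that $\log|\Gamma|=O(l\log l)$. For $x\in\mathbb B$, obtain $[x]\in\Gamma$ by rounding each coordinate toward zero. Then $|x-[x]|\le l^{-1/2}$. For $x\notin\mathbb B$, put $[x]=0$. The following is proved in Appendix A.

**Lemma 1** *There is a branching rule such that, for every TSVQ $Q$ with rate $O(1)$ and search cost $T$, the map $x\mapsto Q([x])$ is a sequential quantizer of the same rate with $N_0=0$ and $N=O(Tl^2\log l)$.*

We first state the direct theorem, whose proof is in Appendix B.

**Theorem 1** *Let $0\le E<R$ and $\epsilon>0$. There is a constant $C=C(B,R,E,\epsilon)$ such that the following holds for all large $l$. For every $P\in\mathcal P_l(B)$ and every codebook $\mathcal C$ of at most $e^{Rl}$ words, there is a TSVQ $Q$ with rate at most $R+L(R,E)+\epsilon$ and search cost at most $Cle^{El}$ such that*

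$$\mathbb E\Big(|X-Q(X)|^2-\min_{u\in\mathcal C}|X-u|^2\Big)_+\le\epsilon l . \tag{3}$$

*Nodes of equal depth have equally many children, and $|x-Q(x)|^2\le|x|^2+l$ for all $x\in\mathbb R^l$. If $E=0$, no node has more than $C$ children.*

With an optimum codebook $\mathcal C$, eq. (3) gives $\Delta(Q)\le D_l(R)+\epsilon$. Applying this to the law of $[X]$ and using Lemma 1, we obtain $\lambda^*\le L(R,E)$. Since the tree is balanced, each branch index can be transmitted as soon as it is chosen.

The converse shows that any smaller rate increases the distortion by a constant factor.

**Theorem 2** *Let $0\le E_0,E<R$, $L=L(R,E)$, and $E<R'<R+L$. Put $D=\frac B2e^{-2(R+L)}$. For every $\epsilon>0$, all large $l$, and every branching rule, there is a source $P\in\mathcal P_l(B)$ with $D_l(R)\le D+\epsilon$ for which*

$$\Delta(Q)\ge e^{2(R+L-R')}D-\epsilon \tag{4}$$

*for every sequential quantizer $Q$ with that rule, rate at most $R'$, $N_0\le e^{E_0l}$, and $N\le e^{El}$.*

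*The same assertion holds for the class of all TSVQs with rate at most $R'$ and search cost at most $e^{El}$.*

We record some consequences and limitations.

- Since $L$ is continuous, the two theorems give

$$\lambda^*(R,E_0,E)=\begin{cases}L(R,E),&\max\{E_0,E\}<R,\\ 0,&\max\{E_0,E\}\ge R.\end{cases} \tag{5}$$

  The loss is continuous in $E$, has a jump at $E_0=R$ when $E<R$, and does not depend on $B$.

- The worst-case rate loss of TSVQs with search exponent $E$ is also $L(R,E)$. In this sense no representation of the statistics is more efficient than a list of test vectors at each node.

- As $R\to\infty$, $L(R,E)$ increases to $\frac12\log(1+e^{-2E})$. For $E=0$ this is half a bit, so that constant cannot be improved for subexponential trees. As $R\to0$, $L(R,0)\sim\sqrt{R/2}$, which is much larger than $R$.

- At two bits per sample, a full search examines $4^l$ words. A tree of large but bounded fan-out loses about $0.49$ bit, and a tree with search cost $2^l$ loses about $0.13$ bit.

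- The results concern fixed-rate codes and the worst source. The converse does not cover searches that backtrack without charging the abandoned branches to the rate. The storage required in Theorem 1 is exponential, although for $E=0$ encoding takes only $O(l^2)$ arithmetic operations.

The proof of Theorem 2 uses one geometric fact, which is established in Appendix C.

**Lemma 2** *Let $0<D<b$ and $\alpha=1-D/b$. Let $X=U+Z$, where $U\sim\mathcal N(0,(b-D)I)$ and $Z\sim\mathcal N(0,DI)$ are independent vectors in $\mathbb R^l$. Suppose that $r,\kappa>0$ satisfy*

$$e^{-2\kappa}<\alpha e^{-2r}+1-\alpha . \tag{6}$$

*There are sets $\mathcal T,\mathcal T'$ with $\Pr\{X\in\mathcal T,\,U\in\mathcal T'\}\to1$, and a constant $c>0$, such that for all large $l$*

$$\Pr\{X\in A,\ U\in S\}\le e^{-cl}\Pr\{X\in A\}$$

*whenever $A\subset\mathcal T$, $S\subset\mathcal T'$, $\Pr\{X\in A\}\ge e^{-rl}$, and $\Pr\{U\in S\}\le e^{-\kappa l}$.*

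*Proof of Theorem 2.* As in [1], the source consists of $M$ clusters, but here their centers are random and their density is tuned to $R$ and $E$. We group the leaves of the tree into blocks, each of which has a short description. We then show that the source vector and the description of its block have nearly the same joint law as they would if the vector were pure Gaussian noise. The quantizer therefore cannot beat the Gaussian distortion-rate function.

We prove the assertion with $N\le l^3e^{El}$ and with a source supported on $\Gamma$. By Lemma 1, this also covers TSVQs.

**The source.** Let $b=B/2$ and $\mu=\mathcal N(0,(b-D)I)$. Let $\mathcal C=(U_1,\dots,U_M)$ be i.i.d. with law $\mu$. Independently, let $J$ be uniform on $\{1,\dots,M\}$ and let $Z\sim\mathcal N(0,DI)$. Put

$$U=U_J,\qquad X=U+Z .$$

The source will be the conditional law of $[X]$ given a suitable $\mathcal C$. Fix $D'$ with

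$$D<D'<be^{-2R'}=e^{2(R+L-R')}D .$$

For an advance string $s$, consider the sequential quantizers with the given rule, advance string $s$, rate at most $R'$, $N\le l^3e^{El}$, and code words in $\Gamma$. There are finitely many of them. Define

$$\Phi_s(\mathcal C)=\max_Q\ \Pr\{|X-Q([X])|^2\le D'l\mid\mathcal C\},$$

and let $Q_{\mathcal C}$ be the first maximizer in some fixed order. The main step is to show that

$$\mathbb E\Phi_s(\mathcal C)\to0,\quad\text{uniformly in } s \text{ and in the branching rule.} \tag{7}$$

**Certificates.** Fix $s$. Order the leaves of $Q_{\mathcal C}$ from left to right, and divide them into consecutive blocks of $\lceil e^{El}\rceil$ leaves, the last block being possibly smaller. There are at most $2e^{(R'-E)l}$ blocks.

The *certificate* of a block lists its code words and describes the paths to its first and last leaves. For each internal node on these two paths, it gives the string, the number of children, and the child taken. A path has at most $N$ internal nodes. Hence, for large $l$, the number of possible certificates is at most $e^H$, where $H=l^5e^{El}$.

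Whether the leaf of an input lies to the left or to the right of a given leaf is decided at the node where the input leaves the path to that leaf. A certificate $\sigma$ therefore determines, without reference to $\mathcal C$, the set $A_\sigma$ of all $x$ for which $[x]$ is sent into its block.

Let $F_\sigma$ be the set of those $\mathcal C$ for which $\sigma$ is a certificate of $Q_{\mathcal C}$. Let $\Sigma$ be the certificate of the block reached by $[X]$. Then

$$\{\Sigma=\sigma\}=\{\mathcal C\in F_\sigma\}\cap\{X\in A_\sigma\}. \tag{8}$$

**Comparison with an independent input.** Let $\Pr_0$ be the law under which $(U,X)$ and $\mathcal C$ keep their respective distributions but are independent. For $\Pr\{\mathcal C\in F_\sigma\}>0$, let $f_\sigma$ be the density, with respect to $\mu$, of $U_J$ given $\mathcal C\in F_\sigma$ under the original law.

By (8), the likelihood ratio of $(\Sigma,U,X)$ between $\Pr$ and $\Pr_0$ is $f_\Sigma(U)$. Put $S_\sigma=\{u:f_\sigma(u)<1-1/l\}$. The total variation distance between the two laws of this triple is

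$$\mathbb E_0\big(1-f_\Sigma(U)\big)_+\le\frac1l+\Pr\nolimits_0\{U\in S_\Sigma\}. \tag{9}$$

Let $r_0=R+L-E$ and $\alpha=1-D/b=1-e^{-2(R+L)}$. By (2), $\alpha+e^{-2E}=e^{2L}$, and so

$$\alpha e^{-2r_0}+1-\alpha=e^{-2r_0}\left(\alpha+e^{-2E}\right)=e^{-2(R-E)} .$$

We may therefore fix $r\in(R'-E,\,r_0)$ and $\kappa\in(0,R-E)$ satisfying (6). Take $\mathcal T$ and $\mathcal T'$ from Lemma 2, and call $\sigma$ *good* if

$$\Pr\{\mathcal C\in F_\sigma\}\ge e^{-2H}\qquad\text{and}\qquad\Pr\{X\in A_\sigma\cap\mathcal T\}\ge e^{-rl}.$$

Counting all possible certificates for the first condition, and the blocks of each $\mathcal C$ for the second, we get

$$\Pr\nolimits_0\{X\in\mathcal T,\ \Sigma\text{ is not good}\}\le e^{-H}+2e^{(R'-E-r)l}\to0 . \tag{10}$$

Let $\sigma$ be good. The law of $\mathcal C$ conditioned on $F_\sigma$ has relative entropy at most $2H$ with respect to $\mu^M$. Superadditivity of relative entropy with respect to a product measure, followed by convexity, gives

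$$\int(f_\sigma\log f_\sigma-f_\sigma+1)\,d\mu\le\frac{2H}M .$$

The integrand is nonnegative, and it is at least $1/(2l^2)$ on $S_\sigma$. Hence $\mu(S_\sigma)\le4l^2H/M\le e^{-\kappa l}$ for large $l$. By Lemma 2 and (8),

$$\Pr\nolimits_0\{\Sigma\text{ is good},\,X\in\mathcal T,\,U\in S_\Sigma\cap\mathcal T'\}\le e^{-cl}\sum_\sigma\Pr\{\mathcal C\in F_\sigma\}\Pr\{X\in A_\sigma\}=e^{-cl}.$$

Together with (10), this shows that the distance in (9) tends to zero.

Now consider the event that $X$ is within distance $\sqrt{D'l}$ of a code word listed in $\Sigma$. It is determined by $(\Sigma,X)$, and its probability under $\Pr$ is at least $\mathbb E\Phi_s$.

Under $\Pr_0$, the vector $X\sim\mathcal N(0,bI)$ is independent of the at most $e^{R'l}$ code words of $Q_{\mathcal C}$. Outside a set of vanishing probability its density is at most $(2\pi eb)^{-l/2}e^{o(l)}$. The probability of the event under $\Pr_0$ is therefore at most

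$$o(1)+e^{R'l+o(l)}(D'/b)^{l/2}\to0 .$$

This proves (7).

**The advance string.** Changing one word of $\mathcal C$ changes $\Phi_s$ by at most $1/M$. By the bounded differences inequality [19], for all real $t$,

$$\mathbb E\,e^{t(\Phi_s-\mathbb E\Phi_s)}\le e^{t^2/(8M)}.$$

Taking the maximum over all strings of at most $e^{E_0l}$ bits, we obtain

$$\mathbb E\max_s\Phi_s\le\max_s\mathbb E\Phi_s+\sqrt{\frac{(e^{E_0l}+1)\log2}{2M}}\to0 .$$

Put $\Psi(\mathcal C)=\max_s\Phi_s(\mathcal C)+\Pr\{X\notin\mathbb B\mid\mathcal C\}$. Since $b<B$, we have $\mathbb E\Psi\to0$.

Arbitrary code words can be projected onto $\mathbb B$ and then rounded to $\Gamma$. It follows that every quantizer $Q$ allowed in the theorem satisfies

$$\Pr\Big\{X\notin\mathbb B\ \text{ or }\ \big|[X]-Q([X])\big|\le\sqrt{D'l}-2/\sqrt l\ \Big|\ \mathcal C\Big\}\le\Psi(\mathcal C). \tag{11}$$

Thus, with probability tending to one over $\mathcal C$, all these quantizers have distortion at least $D'-o(1)$ on the source $[X]$.

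On the other hand, $|[X]-U|\le|Z|+|X-[X]|$ and $\mathbb E|X-[X]|^2\to0$. Using $\mathcal C$ itself as a codebook shows that $D_l(R)\le D+o(1)$ with probability tending to one. Choosing $D'$ close to $be^{-2R'}$, and a $\mathcal C$ with both properties, completes the proof. □

## 3 Stationary Ergodic Sources

For a fixed stationary ergodic source, products of short block codes approach the distortion-rate function, so the loss disappears as $l\to\infty$. As in [1], the question of interest is what can be guaranteed at a given $l$ for sources whose memory may be long. Stationarity and ergodicity do not improve that guarantee.

Let $\mathcal M_l(B)$ be the set of $l$th order marginals of stationary ergodic processes that satisfy

$$\mathbb E\left(|X|^2\,1\{X\notin\mathbb B\}\right)\le\sqrt l . \tag{12}$$

**Theorem 3** *Theorems 1 and 2, and eq. (5), remain valid when $\mathcal P_l(B)$ is replaced by $\mathcal M_l(B)$.*

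*Proof.* For the direct part, apply Theorem 1 to $P$ conditioned on $\mathbb B$. By (12) and the bound $|x-Q(x)|^2\le|x|^2+l$, inputs outside $\mathbb B$ add $o(l)$ to the left-hand side of (3). For sequential quantizers we work with $[X]$ as before, since (12) gives $\mathbb E|X-[X]|^2=o(l)$.

For the converse we use the repetition device of [1]. Draw $\mathcal C$ as in the proof of Theorem 2, but with $\lfloor(M-1)/l\rfloor$ words. That proof used only the exponent of the number of words, so it still applies.

Form a two-sided sequence of segments of length $l^2$, each consisting of $l$ copies of an independently and uniformly chosen word of $\mathcal C$. Shift the sequence by a uniform offset in $\{0,\dots,l^2-1\}$. Add i.i.d. $\mathcal N(0,D)$ noise, and round each sample toward zero to a multiple of $1/l$. Given $\mathcal C$, the shifted sequence is stationary and ergodic. The noise is independent of it and i.i.d., so the resulting process is also stationary and ergodic.

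Let $X$ be a window of $l$ samples before rounding. It crosses a segment boundary with probability less than $1/l$. Given any other offset, it has the distribution used in Section 2, with all words of $\mathcal C$ shifted cyclically by the same amount. The rounded window equals $[X]$ whenever $X\in\mathbb B$.

Every shifted list has the same law as $\mathcal C$. We may therefore average (11) over the offsets, and the averaged right-hand side still has vanishing expectation. Hence, with probability tending to one over $\mathcal C$, every allowed quantizer has distortion at least $D'-o(1)$.

The cyclic shifts of the words, together with the origin, form a codebook of at most $M$ words. Averaged over $\mathcal C$, the crossing windows contribute at most $b$ to $\mathbb E|X|^2$. Hence $D_l(R)\le D+o(1)$ with probability tending to one.

Finally, averaged over $\mathcal C$, the other windows have law $\mathcal N(0,bI)$, and rounding does not increase the norm. The left-hand side of (12) thus has expectation at most $b+o(1)$, and (12) holds with probability tending to one. Some $\mathcal C$ has all three properties. □

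## Appendix A

*Proof of Lemma 1.*

Consider a node whose children have test vectors $y_1,\dots,y_k$. The labeled partition of $\Gamma$ at this node is determined by the signs of

$$|y_i|^2-|y_j|^2-2\langle x,y_i-y_j\rangle,\qquad x\in\Gamma,\quad i<j .$$

These are at most $m=k^2|\Gamma|$ linear forms in the $k(l+1)$ variables $(y_i,|y_i|^2)$. An arrangement of $m$ hyperplanes in dimension $p$ has at most $\sum_{i\le p}2^i\binom mi\le(2m+1)^p$ faces.

Since $\log k=O(l)$, the number $k$ and the partition can be described by $O(kl^2\log l)$ bits. Store this description at the node, and let the rule return the label of $[x]$ in the partition last read. Summing along a path proves the lemma. □

## Appendix B

*Proof of Theorem 1.*

The best of several random directions is a noisy observation of the source vector. A path of such choices acts as a Gaussian channel with some accumulated signal-to-noise ratio $\gamma$. If $\gamma$ is large, the path ends close to the source vector. If $\gamma$ is small, few paths are compatible with any one word of $\mathcal C$. We arrange that typical paths have small probability, and it then follows that few words are compatible with a typical path. These words can be searched at the last level.

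Projecting $\mathcal C$ onto $\mathbb B$ does not increase any distance from a point of $\mathbb B$, so we assume $\mathcal C\subset\mathbb B$. Let $u(X)$ be a word nearest to $X$, and let $d=|X-u(X)|^2/l\le4B$. Put $g=e^{2L}-1>0$ and $r_0=R+L-E$. By (2),

$$e^{-2E}\left(1-e^{-2r_0}\right)=g. \tag{B.1}$$

Fix a small $\eta>0$ and a large even integer $K$, and set

$$r=r_0+3\eta,\quad a=\sqrt{2\log K},\quad q=\lceil a\sqrt{B+1}\,\rceil,\quad n=\Big\lfloor\frac{rl}{\log K}\Big\rfloor,\quad \rho=l^{-1/4},\quad\zeta=\frac\rho{B+1}.$$

We take $K$ large enough that $n\le l$ and $q\ge2$. Note that $na^2/l\le2r$ and $na^2/l\to2r$.

In this appendix, $o(1)$ denotes a quantity that tends to zero, in probability if it is random, when first $l\to\infty$ and then $K\to\infty$. We write $o(l)$ for $l\cdot o(1)$. All estimates are uniform in $P$ and $\mathcal C$.

**Construction.** The tree is random and independent of $X$. The *cell* of a node is the set of inputs in $\mathbb B$ that reach it. The root is assigned the vector $0$. There are $n$ rounds of two levels each, with fresh randomness at every node.

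1. At an *alignment node* with vector $c$, draw $X'$ from $P$ conditioned on the cell. If the cell has probability zero, take $X'=c$. The three children have vectors $c$ and $c\pm\zeta(X'-c)$.

2. Each of these children is a *shape node*. At a shape node with vector $c$, draw $K/2$ independent uniform unit vectors and adjoin their negatives, obtaining $w_1,\dots,w_K$. The children have vectors $c+iw_j$, for $1\le i\le q$ and $1\le j\le K$.

There are $(3qK)^n=e^{(r+o(1))l}$ paths through the $n$ rounds. For such a path, let $c_t$ be the vector of its $t$th shape node, and let $G_t$ be $\sqrt l$ times the direction taken there.

A *scale sequence* is a sequence $\omega_1,\dots,\omega_n$ of multiples of $1/l$ in $[\eta,B+2]$ that is constant on consecutive groups of $\lceil\sqrt l\,\rceil$ rounds. There are $e^{o(l)}$ such sequences. Given a path and a scale sequence, put $\delta_t=a^2/(l\omega_t)$ and

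$$\Lambda(y)=\exp\sum_{t=1}^n\Big(\sqrt{\delta_t}\,\langle G_t,y-c_t\rangle-\frac{\delta_t}2|y-c_t|^2\Big).$$

A word $u\in\mathcal C$ is a *candidate* for the path if

$$\int\Lambda\,d\mathcal N(u,sI)\ge e^{(r-L-\eta)l} \tag{B.2}$$

for some scale sequence and some multiple $s$ of $1/l$ in $[0,4B]$. The path is *crowded* if it has at least $e^{El}$ candidates.

If $E=0$, the tree ends after round $n$. If $E>0$, we add one level. Below a path that ends at a vector $c$, we place the following children:

- the vector $c$;
- the vectors $c+iw$, for $1\le i\le\lceil\sqrt{(B+1)l}\,\rceil$ and $\lceil e^{El}\rceil$ fresh uniform unit vectors $w$;
- the candidates, if the path is not crowded.

We pad with copies of $c$ so that these nodes have equally many children. The rate is $r+E+o(1)=R+L+3\eta+o(1)$. The search cost is $n(3+qK)+O(\sqrt l\,e^{El})$.

**Step 1: Distances along the path.** From now on, $c_t$ and $G_t$ refer to the path of $X$ unless stated otherwise. Let $c_{n+1}$ be the vector reached after round $n$, and put $v_t=|X-c_t|^2/l$.

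An alignment step never increases the distance from $X$. At a shape node, the encoder chooses a direction maximizing $p=\langle X-c_t,w_j\rangle$, and $p\ge0$. The squared distance decreases by

$$\max_{1\le i\le q}(2ip-i^2)\ge\min\{p,q\}^2-1. \tag{B.3}$$

Thus it increases by at most one per round, for every input. This proves $|x-Q(x)|^2\le|x|^2+l$. It also shows that all points of a cell are within squared distance $(B+1)l$ of its vector.

Let $\tau$ be the first $t\le n$ with $v_t<\eta$, with $\tau=\infty$ if there is none. If $\tau\le n$, the final normalized squared error is at most $\eta+n/l=\eta+o(1)$. The remaining estimates along the path of $X$ are asserted on the event $\{\tau>n\}$. Expectations are computed with the terms $t\ge\tau$ omitted.

For $t<\tau$, put $e_t=(X-c_t)/|X-c_t|$ and write $G_t=\xi_te_t+G_t^\perp$, with $G_t^\perp$ orthogonal to $e_t$. The choice of direction depends only on inner products with $e_t$. Hence, given $X$, the earlier choices, and $\xi_t$, the vector $G_t^\perp$ is uniform on the sphere of radius $(l-\xi_t^2)^{1/2}$ in $e_t^\perp$.

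The conditional law of $\xi_t$ depends only on $K$ and $l$. As $l\to\infty$ it converges, with all moments, to that of the largest absolute value of $K/2$ independent standard normal variables. Consequently $\mathbb E(\xi_t/a-1)^2=o(1)$, and

$$\frac1n\sum_t(\xi_t/a-1)^2=o(1). \tag{B.4}$$

Since $p=\xi_t\sqrt{v_t}$ and $q\ge a\sqrt{v_t}$, eq. (B.3) gives

$$v_{t+1}\le v_t\exp\left\{-\frac{\min\{\xi_t,a\}^2-1/\eta}{l}\right\}.$$

By (B.4) we have, simultaneously for all $t\le n$,

$$v_{n+1}\le v_t\exp\{-(n+1-t)a^2/l+o(1)\}. \tag{B.5}$$

Choose the scale sequence whose value on each group is the first $v_t$ of the group, rounded up to a multiple of $1/l$. Then $\omega_t$ is determined before the directions of round $t$ are drawn. The total variation of the sequence $(v_t)$ is at most $B+2$, so $\sum_t|v_t-\omega_t|=O(\sqrt l)$. With $\theta_t=\sqrt{v_t/\omega_t}$, it follows that

$$\frac1n\sum_t(\theta_t-1)^2=o(1),\qquad \sqrt{\delta_t}\,(X-c_t)=a\theta_te_t. \tag{B.6}$$

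Let $\gamma=\sum_t\delta_t\le2r/\eta$. Then $\gamma=\sum_ta^2/(lv_t)+o(1)$, and summing (B.5) yields

$$\gamma\,v_{n+1}\le1-e^{-2r}+o(1). \tag{B.7}$$

**Step 2: The cell of $X$ has small probability.** Let $A_t$ be the cell of $X$ at the start of round $t$, and let $c$ be its vector. Let $A_{n+1}$ be the cell after round $n$. Call $x'\in A_t$ *aligned* if

$$|\langle X-c,x'-c\rangle|>\rho l,$$

and let $\beta_t$ be the mass of the aligned points under $P(\cdot\mid A_t)$.

If the sample $X'$ is aligned, the alignment step reduces the squared distance by at least

$$2\zeta\rho l-\zeta^2(B+1)l=\frac{\rho^2l}{B+1}.$$

All reductions together amount to at most $(B+1)l$. Therefore

$$\mathbb E\sum_t\beta_t\le(B+1)^2\sqrt l. \tag{B.8}$$

The alignment step moves the vector by at most $\zeta\sqrt{(B+1)l}$. A point $x'$ that is not aligned thus satisfies $|\langle X-c_t,x'-c_t\rangle|\le4\rho l$. We claim that, if $v_t\ge\eta$, such a point and $X$ choose the same child of the shape node with probability at most $2/K$, provided that $K$ and then $l$ are large. There are two cases.

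- If $|x'-c_t|^2\ge\rho l$, the cosine of the angle between $X-c_t$ and $x'-c_t$ is at most $4\sqrt{\rho/\eta}\to0$ in absolute value. Their normalized inner products with the $K/2$ independent directions converge jointly to independent normal variables. The probability of choosing the same direction tends to $1/K$.

- If $|x'-c_t|^2<\rho l$, then $x'$ chooses $i=1$ with probability tending to one. The point $X$ does so only if $\xi_t\sqrt\eta\le3/2$. The limiting probability of this event decays exponentially in $K$, so it is below $1/K$ for large $K$.

Conditionally on $X$ and on the tree up to the start of round $t$, the expectation of $1\{\tau>t\}P(A_{t+1})$ is therefore at most $1\{\tau>t-1\}(\beta_t+2/K)P(A_t)$. Hence

$$\frac{1\{\tau>t\}\,P(A_{t+1})}{\prod_{j\le t}(\beta_j+2/K)}$$

is a supermartingale with initial value one. By Markov's inequality and (B.8), outside an event of probability $o(1)$, on $\{\tau>n\}$ we have

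$$P(A_{n+1})\le l\Big(\frac2K\Big)^n\exp\Big\{\frac K2\sum_t\beta_t\Big\}\le e^{-(r-\eta)l}. \tag{B.9}$$

**Step 3: The path of $X$ is not crowded.** Fix a sequence of branch labels, a scale sequence, and a point $y$. Along this fixed path, $G_t$ is uniform on the sphere of radius $\sqrt l$ given the earlier randomness. Thus $\mathbb Ee^{\langle G_t,z\rangle}\le e^{|z|^2/2}$ for all $z$, and so $\mathbb E\Lambda(y)\le1$.

By Markov's inequality and a union bound over scale sequences and values of $s$, a given word is a candidate for a given path with probability at most $e^{-(r-L-\eta-o(1))l}$. The expected number of crowded paths is therefore at most

$$e^{(r+o(1))l}\cdot e^{Rl}\cdot e^{-(r-L-\eta)l}\cdot e^{-El}=e^{(r-2\eta+o(1))l}.$$

The probability that $X$ follows a crowded path whose cell satisfies (B.9) is at most $e^{-(\eta-o(1))l}$. By Step 2, the probability that $\tau>n$ and the path of $X$ is crowded is $o(1)$.

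**Step 4: If $\gamma d\le g$, then $u(X)$ is a candidate.** We use the scale sequence of Step 1. By (B.4) and (B.6),

$$\log\Lambda(X)=\sum_t\Big(a\theta_t\xi_t-\frac{a^2\theta_t^2}2\Big)=rl+o(l). \tag{B.10}$$

For every $z$ we have $\Lambda(X+z)=\Lambda(X)\exp\{\langle S,z\rangle-\gamma|z|^2/2\}$, where

$$S=\sum_t\sqrt{\delta_t}\,G_t^\perp+\sum_t\sqrt{\delta_t}\,(\xi_t-a\theta_t)e_t .$$

The second sum has norm at most $a^2(\eta l)^{-1/2}\sum_t|\xi_t/a-\theta_t|=o(1)\sqrt l$.

The partial sums $S_t$ of the first sum form a martingale given $X$. Its increments have conditional covariance at most $2\delta_tI$, and $\delta_t\le a^2/(\eta l)$. Put $z=u(X)-X$. Then $\mathbb E|S_t|^2=O(l)$ and $\mathbb E\langle S_n,z\rangle^2=O(l)$. Moreover,

$$|S_n|^2=\sum_t\delta_t(l-\xi_t^2)+2\sum_t\sqrt{\delta_t}\,\langle S_{t-1},G_t^\perp\rangle .$$

The first term is $\gamma l+o(l)$, and the second has mean zero and variance $O(l)$. Therefore

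$$|S|^2=\gamma l+o(l),\qquad\langle S,z\rangle=o(l),\qquad|z|^2=dl. \tag{B.11}$$

Let $s$ be $d$ rounded down to a multiple of $1/l$. Gaussian integration gives

$$\int\Lambda\,d\mathcal N(u(X),sI)=\Lambda(X)\,(1+\gamma s)^{-l/2}\exp\left\{\frac{s|S|^2+2\langle S,z\rangle-\gamma|z|^2}{2(1+\gamma s)}\right\}.$$

By (B.10) and (B.11), the logarithm of this expression is $l\left[r-\frac12\log(1+\gamma d)\right]+o(l)$. Since $\frac12\log(1+g)=L$, the inequality $\gamma d\le g$ implies (B.2) for $u(X)$, outside an event of probability $o(1)$.

**Step 5: The distortion.** Outside an event of probability $o(1)$, one of the following holds.

- $\tau\le n$. The normalized squared error is at most $\eta+o(1)$.

- $\tau>n$ and $\gamma d\le g$. Then $u(X)$ is a candidate for a path that is not crowded. This is impossible if $E=0$. If $E>0$, the word $u(X)$ appears at the last level, and the normalized squared error is at most $d$.

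- $\tau>n$ and $\gamma d>g$. By (B.7), $v_{n+1}\le(d/g)(1-e^{-2r})+o(1)$. A spherical cap with cosine $h\in(0,1)$ has measure $(1-h^2)^{l/2}e^{o(l)}$. Hence, if $E>0$, the best direction at the last level has squared cosine at least $1-e^{-2E}-o(1)$ with $X-c_{n+1}$. For $E>0$ as well as $E=0$, the normalized squared error is then at most

$$e^{-2E}v_{n+1}+o(1)\le\frac dg\,e^{-2E}\left(1-e^{-2r_0}+6\eta\right)+o(1)\le d+\frac{24B\eta}g+o(1),$$

  where we have used (B.1).

The normalized squared error never exceeds $B+1$. Averaged over the tree, the left-hand side of (3) is therefore at most $l\,[\eta+24B\eta/g+o(1)]$. Choose $\eta$ small, then $K$ large, and then $l$ large. Some realization of the tree has all the asserted properties. □

## Appendix C

*Proof of Lemma 2.*

Put $V=U/\alpha$. Then $V=X+W$, where $W\sim\mathcal N(0,(D/\alpha)I)$ is independent of $X$, and $V\sim\mathcal N(0,(b/\alpha)I)$. Define

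$$\mathcal T=\left\{x:\big||x|^2/l-b\big|\le l^{-1/3}\right\},\qquad \mathcal T'=\left\{u:\big||u/\alpha|^2/l-b/\alpha\big|\le l^{-1/3}\right\}.$$

The events $X\in\mathcal T$ and $U\in\mathcal T'$ have probability tending to one. The density of $X$ on $\mathcal T$ is $(2\pi eb)^{-l/2}e^{\pm o(l)}$, and that of $V$ on $\mathcal T'/\alpha$ is $(2\pi eb/\alpha)^{-l/2}e^{\pm o(l)}$.

Let $A^*$ and $S^*$ be the centered balls with the volumes of $A$ and $S/\alpha$. Denote their squared radii by $l\,r_A$ and $l\,r_S$. The assumptions on $A$ and $S$ give

$$r_A\ge be^{-2r}-o(1),\qquad r_S\le(b/\alpha)e^{-2\kappa}+o(1). \tag{C.1}$$

Let $\phi$ be the density of $W$, which is radial and decreasing. Riesz's rearrangement inequality [20, Theorem 3.7] states that

$$\int_A\int_{S/\alpha}\phi(v-x)\,dv\,dx\le\int_{A^*}\int_{S^*}\phi(v-x)\,dv\,dx .$$

Let $X^*$ be uniform on $A^*$ and independent of $W$. Since the density of $X$ varies by a factor of at most $e^{o(l)}$ on $A$,

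$$\Pr\{U\in S\mid X\in A\}\le e^{o(l)}\Pr\{|X^*+W|^2\le l\,r_S\}. \tag{C.2}$$

Multiplying (6) by $b/\alpha$ gives $(b/\alpha)e^{-2\kappa}<be^{-2r}+D/\alpha$. Choose a fixed $\theta\in(0,be^{-2r})$ smaller than one third of this gap.

By (C.1), $|X^*|^2\ge(be^{-2r}-\theta)l$ except with exponentially small probability. The noncentral chi-square distribution increases stochastically with its noncentrality. A Chernoff bound then gives

$$|X^*+W|^2\ge\left(be^{-2r}+D/\alpha-2\theta\right)l>l\,r_S ,$$

again except with exponentially small probability. These bounds do not depend on $A$ or $S$, so (C.2) proves the lemma. □
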